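# Accelerated Kinetic Sampling on Compact Lie Groups under a Ricci or Fourth-Derivative Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic Langevin Monte Carlo is known to converge on compact Lie groups, but its guarantee shows no gain from momentum, and these groups carry no nonconstant convex potential. We construct a sampler that alternates geodesic flights and gradient kicks of random durations. It preserves the Gibbs distribution exactly, without a Metropolis step.

Consider an $m$-dimensional compact connected group with a bi-invariant metric, and a smooth potential with $\|\nabla^2U\|\le L$ whose Gibbs distribution has log-Sobolev constant $\lambda\le L$. Suppose $\mathrm{Ric}+\nabla^2U\succeq-K$ with $K\ge0$. Given a point whose potential is within $\tilde O(m)$ of the minimum, the sampler reaches KL error $\varepsilon$ in
$$\tilde O\Big(\frac{\sqrt{mL(\lambda+K)}+m(\lambda+K)}{\lambda}\Big)$$
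expected gradient evaluations. If instead the fourth derivatives of $U$ along geodesics are bounded by $M$, the same holds with $K=\tilde O(\sqrt{Mm})$. Consequently, for every fixed smooth $V$, one can sample $e^{-\beta V}$ from a Haar start with $\tilde O(\beta^{3/4}/\lambda_P)$ gradients, where $\lambda_P\le1$ is a lower bound on the spectral gaps at inverse temperatures up to $\beta$. The corresponding condition number is of order $\beta/\lambda_P$.

The main tool is a dimension-free entropy estimate. It also shows that, on these groups, $\mathrm{Ric}+\nabla^2U\succeq\lambda>0$ makes kinetic Langevin dynamics with friction $\sqrt\lambda$ converge in KL at rate $c\sqrt\lambda$.

## 1 Introduction

Gradient-based samplers for a density $e^{-U}$ typically have a cost proportional to the condition number $\kappa=L/\lambda$, the ratio of the smoothness constant to an isoperimetric constant. Momentum is added in the hope of reducing this to $\sqrt\kappa$. For convex potentials in Euclidean space, that hope has been realized. Cao, Lu and Wang (2023) proved the accelerated rate of kinetic Langevin dynamics in $L^2$, and Lu (2026) proved it in relative entropy. Algorithms with sublinear dependence on $\kappa$ include those of Chen et al. (2026), Bou-Rabee (2026) and Lu and Luo (2026a).

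Many targets, such as distributions of rotations and lattice gauge fields, live on compact Lie groups. Kong and Tao (2024) built a kinetic Langevin sampler there by keeping the momentum in the Lie algebra. They established convergence from smoothness alone, at a rate exponentially small in $LD^2$, where $D$ is the diameter. Their sampler also has a step-size bias. Guarantees under isoperimetry exist for momentumless methods (e.g., Guan et al., 2025). All bounds that we know for implementable samplers on nonabelian compact groups are at least linear in $\kappa$.

Two obstacles stand in the way of acceleration. First, a convex function on a compact group is constant, so something must replace convexity. The natural candidate is the Bakry–Émery condition, but on general manifolds it does not control the entropy of kinetic dynamics (Prop. 16). Second, numerical error must stay under control over the long times during which momentum persists.

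This paper removes both obstacles for compact groups with a bi-invariant metric. Appendix A discusses related work and the ideas we borrow.

### 1.1 A brief summary of main results

We prove the following, under a log-Sobolev inequality.

1. **Ricci curvature can replace convexity.** A lower bound on $\mathrm{Ric}+\nabla^2U$ gives kinetic Langevin dynamics a dimension-free rate of entropy decay. The rate is $c\sqrt\lambda$ when that tensor is nonnegative.
2. **So can four derivatives.** From an initialization with bounded density, a fourth-derivative bound gives a rate that needs no further lower bound on the Hessian. At inverse temperature $\beta$, this saves a factor $\beta^{1/4}$ over the condition number, up to logarithms.
3. **An implementable sampler inherits the gain.** It uses only gradients and group exponentials, and it has no bias.

Write $\nabla U(g)\in\mathfrak g$ for the left-trivialized gradient. The kinetic Langevin dynamics of Kong and Tao is
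$$\dot g=g\xi,\qquad d\xi=-\gamma\xi\,dt-\nabla U(g)\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}$$
It preserves $\nu_*=\mu\otimes\mathcal N$, where $\mu\propto e^{-U}dg$ and $\mathcal N$ is the standard Gaussian on $\mathfrak g$.

Our sampler is built from the rate function and the kick duration $S$ given by
$$r_g(w)=\sqrt{\Lambda^2+|\nabla U(g)|^2+w^2}+\frac w2,\qquad \mathbb P(S>s)=\exp\Big(-\int_0^s r_g\big(t|\nabla U(g)|^2-w\big)\,dt\Big). \tag{2}$$

> **Algorithm 1: Exact splitting sampler on Lie groups**
>
> **Parameters:** refresh rate $\gamma>0$, base rate $\Lambda>0$, smoothness $L$, time horizon $T$.
>
> **Initialization:** $g=g_0$, an independent $\xi\sim\mathcal N$, and $t=0$.
>
> **While** $t<T$:
> 1. Set $\varrho=\sqrt{2L(1+|\xi|^2)}$ and $\bar r=r_g(\langle\nabla U(g),\xi\rangle)+\varrho+\gamma$. Draw $h$ exponential with rate $\bar r$, and set $h'=\min\{h,1/\varrho,T-t\}$.
> 2. *Flight:* $g\leftarrow g\exp(h'\xi)$ and $t\leftarrow t+h'$. Set $w=\langle\nabla U(g),\xi\rangle$.
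> 3. If $h'=h$, choose one of three actions. With probability $r_g(w)/\bar r$, *kick:* $\xi\leftarrow\xi-S\nabla U(g)$. With probability $\gamma/\bar r$, *refresh:* draw $\xi\sim\mathcal N$. Otherwise do nothing.
>
> **Return** $g$.

**Theorem 1 (Dynamics, informal version).** *Let $\mathsf G$ be compact and connected with a bi-invariant metric, and let $U$ be smooth. Suppose $\mu$ has log-Sobolev constant $\lambda$ and $\mathrm{Ric}+\nabla^2U\succeq-K$, with $K\ge0$. For $\gamma=\sqrt{\lambda+K}$, the law $\nu_t$ of (1) satisfies*
$$\mathrm{KL}(\nu_t\|\nu_*)\le\exp\Big(1-\frac{c\lambda t}{\sqrt{\lambda+K}}\Big)\mathrm{KL}(\nu_0\|\nu_*),$$
*where $c>0$ is absolute. See Thm. 10.*

**Theorem 2 (Sampler, informal version).** *Suppose also that $U$ is $L$-smooth with $\lambda\le L$, and that a point with $U-\min U=\tilde O(m)$ is known. Then Algorithm 1 reaches KL error $\varepsilon$ with*
$$\tilde O\Big(\frac{\sqrt{mL(\lambda+K)}+m(\lambda+K)}{\lambda}\Big)$$
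*expected gradient evaluations. The Ricci condition can be replaced by a bound $M$ on fourth derivatives, with $K=\tilde O(\sqrt{Mm})$. See Thm. 13.*

For $K\lesssim\lambda$, the cost is $\tilde O(\sqrt{\kappa m}+m)$. Throughout, $\tilde O$ hides powers of logarithms of the parameters and of $1/\varepsilon$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 2 Preliminaries

### 2.1 Lie group and curvature

**Assumption 1 (Geometry).** $\mathsf G$ is a compact connected Lie group of dimension $m$ and diameter $D$. Its Lie algebra $\mathfrak g$ carries an $\mathrm{Ad}$-invariant inner product.

Let $dg$ be the Haar probability measure. Geodesics are the curves $ge^{t\xi}$. We write
$$\partial_\xi\psi(g)=\frac{d}{dt}\Big|_{t=0}\psi(ge^{t\xi})=\langle\nabla\psi(g),\xi\rangle.$$
The Riemannian Hessian is $\nabla^2\psi(\xi,\xi)=\partial_\xi^2\psi$.

We use the following standard facts (see Milnor, 1976). The map $\exp$ is 1-Lipschitz. The curvature operator along $ge^{t\eta}$ is parallel, and its eigenvalues $\theta_1^2,\dots,\theta_m^2$ are those of $-\mathrm{ad}_\eta^2/4$. In particular, $\mathrm{Ric}(\eta):=\mathrm{Ric}(\eta,\eta)=\sum_i\theta_i^2$.

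Suppose that this geodesic is minimizing up to $y=ge^\eta$, and that $y$ is outside the cut locus of $g$. Then $0\le\theta_i<\pi$. Let $J(\eta)$ be the Jacobian of $\exp$ at $\eta$, and let $\Sigma(\eta)$ be the Hessian of $d^2(\cdot,y)/2$ at $g$. The Jacobi equation gives
$$J(\eta)=\prod_i\frac{\sin\theta_i}{\theta_i},\qquad \Sigma(\eta)\text{ has eigenvalues }\theta_i\cot\theta_i. \tag{3}$$

### 2.2 Assumptions on the potential function

**Assumption 2 (Smoothness).** $U\in C^\infty(\mathsf G)$ and $|\partial_\xi^2U|\le L|\xi|^2$ for all $\xi$. For the analysis, we normalize $\min U=0$.

**Assumption 3 (Log-Sobolev inequality).** For every probability density $\rho$,
$$\mathrm{KL}(\rho\|\mu)\le\frac{I(\rho)}{2\lambda},\qquad I(\rho):=\int\Big|\nabla\log\frac{d\rho}{d\mu}\Big|^2d\rho.$$

By compactness, Assumption 3 always holds for some $\lambda>0$. Our results quantify the dependence on this constant. We use one of two substitutes for convexity:

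- **(R)** $\mathrm{Ric}+\nabla^2U\succeq-K$ for some $K\ge0$.
- **(Q)** $|\partial_\xi^4U|\le M|\xi|^4$ for all $\xi$.

Condition (R) always holds with $K=L$. It holds with $K=0$ for lattice Yang–Mills theory at strong coupling (Shen, Zhu and Zhu, 2023). Either condition provides a paraboloid that supports $U$ from below.

**Lemma 3 (Supporting paraboloid).** *Consider the inequality*
$$\langle\nabla U(g),\eta\rangle\le U(ge^\eta)-U(g)+\tfrac12\mathrm{Ric}(\eta)+\tfrac12\big(K+L\mathbf 1_B(g)\big)|\eta|^2\quad\text{for all }g,\eta. \tag{4}$$
*Under (R), it holds with $B=\emptyset$. Under (Q), for every $E>0$, it holds with $K=\sqrt{ME}$ and $B=\{U>E\}$.*

The second statement expresses that a nonnegative function with bounded fourth derivative cannot be very concave where it is small. The Gibbs distribution puts almost all of its mass in such places.

### 2.3 Initialization

A law $\nu$ on $\mathsf G\times\mathfrak g$ is *$W$-warm* if $\nu\le e^W\nu_*$. We always take
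$$W\ge W_0:=m+m\log(1+LD^2).$$
Thus the density ratio may be exponentially large in the dimension, as it is for the usual cold start.

**Lemma 4.**

*(a) If $\mathrm{KL}(\nu\|\nu_*)\le W$, then $\mathbb EU\le4W$, $\mathbb E|\nabla U|^2\le8LW$ and $\mathbb E|\xi|^2\le6W$. If $\nu$ is $W$-warm, then also $\nu(U>2W+s)\le e^{-s}$.*

*(b) Let $x\in\mathsf G$ and $r_0=\min\{L^{-1/2},\mathrm{inj}(\mathsf G)/2\}$. Let $\zeta$ be uniform in the ball of radius $r_0$ in $\mathfrak g$. Then $\mathrm{Law}(xe^\zeta)\otimes\mathcal N$ is $W$-warm whenever $W\ge2U(x)+1+m\log(2D/r_0)$.*

## 3 An exact splitting dynamics on Lie groups

Hamiltonian motion splits into the flight $g\mapsto ge^{t\xi}$ and the kick $\xi\mapsto\xi-s\nabla U(g)$. Fixed durations create an energy error. We choose random durations that compensate for this error exactly.

Abbreviate
$$F=\nabla U(g),\quad w=\langle F,\xi\rangle,\quad R=\sqrt{\Lambda^2+|F|^2},\quad\omega=\sqrt{R^2+w^2},\quad r=r_g.$$
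Then
$$r(w)-r(-w)=w,\qquad \omega/2\le r(\pm w)\le3\omega/2. \tag{5}$$

The *splitting process* moves by $\dot g=g\xi$ with $\xi$ constant between jumps. At rate $r(w)$, it replaces $\xi$ by $\xi-SF$, with $S$ as in (2). At rate $\gamma$, it redraws $\xi$ from $\mathcal N$. Each of the two flows therefore stops at rate $r$, evaluated at the speed with which that flow increases the energy.

The mean force exerted by the kicks is $-aF$, where $a(g,\xi):=r(w)\,\mathbb ES$.

**Lemma 5 (Kick durations).** *We have $\mathbb P(S>s)\le e^{-s\omega/8}$. The function $a$ is continuous, and $1/20\le a\le12$.*

For a law $\nu_t$ with position marginal $\rho_t$, split the relative entropy as
$$H:=\mathrm{KL}(\nu_t\|\nu_*)=H_g+H_\xi,\qquad H_g=\mathrm{KL}(\rho_t\|\mu),\qquad H_\xi=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid g)\,\|\,\mathcal N\big).$$
Measure the error in the mean force by
$$b(g)=\mathbb E[a\mid g],\qquad \mathcal A=\mathbb E(b-1)^2.$$

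**Theorem 6 (Invariance and dissipation).** *Under Assumptions 1 and 2, the splitting process is nonexplosive and preserves $\nu_*$. Suppose $d\nu_0/d\nu_*$ is bounded above and away from zero. Then there is $\mathcal J(t)\ge0$ such that, for $s<t$,*
$$H(t)+\int_s^t(\gamma H_\xi+\mathcal J)\le H(s), \tag{6}$$
*and at each time*
$$\mathcal J\ge\frac{\Lambda}{48}\mathcal A,\qquad\mathbb E\omega\le50\,\mathbb ER+2\,\mathbb Ew+16\,\mathcal J. \tag{7}$$

By (7), a wrong mean force and an excessive number of kicks both cost entropy. Their totals over time are therefore controlled by $H(0)$. This takes the place of a local error analysis.

For the diffusion (1), we set $a\equiv1$, $\mathcal J=0$ and $\Lambda=\infty$. Then (6) follows from the usual entropy identity and the Gaussian log-Sobolev inequality.

## 4 Convergence of sampling dynamics in continuous time

This section treats both processes together. Inequality (6) controls $H_\xi$, and the task is to control $H_g$.

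### 4.1 Design of the transport functional

Following Lu (2026), we differentiate a transport cost twice in time. Lu transports $\rho_t$ to $\mu$. Without convexity, that choice leaves an error $KW_2^2(\rho_t,\mu)/2$, which is too large when $K\gg\lambda$.

We instead transport $\rho_t$ to the result of one proximal step. For $\tau>0$, define
$$\Phi(\rho)=\inf_\sigma\Big\{\mathrm{KL}(\sigma\|\mu)+\frac{W_2^2(\rho,\sigma)}{2\tau}\Big\},\qquad\Delta(\rho)=\mathrm{KL}(\rho\|\mu)-\Phi(\rho)\ge0.$$

**Lemma 7 (Proximal step).**

*(a) Let $\rho$ be a smooth positive probability density. There is a Lipschitz function $\psi$ with $\int e^\psi d\mu=1$ such that, with*
$$\varphi(g)=\min_y\{\tau\psi(y)+d^2(g,y)/2\},\qquad\eta=-\nabla\varphi,$$
*the minimum is attained for almost every $g$ at $y=ge^\eta$, with $d(g,y)=|\eta|$. The map $g\mapsto ge^\eta$ pushes $\rho$ to $\sigma=e^\psi\mu$, and*
$$\tau\Phi(\rho)=\tau\,\mathrm{KL}(\sigma\|\mu)+\tfrac12\int|\eta|^2d\rho=\int\varphi\,d\rho.$$

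*(b) Under Assumption 3, if $\lambda\tau\le1$ and $\rho$ is bounded, then $\Delta(\rho)\ge\frac{\lambda\tau}{3}\mathrm{KL}(\rho\|\mu)$. For $\rho\le e^W\mu$, it suffices instead that $\mu$ have spectral gap at least $(W+2)\lambda$.*

### 4.2 How positive curvature is used

We must pay for the term $\frac12\mathrm{Ric}(\eta)$ in (4). For small $\eta$, the Jacobian $J$ pays one third of it. The rest comes from $\Sigma$.

However, $\Sigma$ enters the dynamics weighted by the conditional covariance of the momentum, which may be far from the identity. The next lemma gives a log-determinant bound that tolerates this weighting.

**Lemma 8.** *In the setting of (3),*
$$\log J(\eta)+\tfrac12\mathrm{Ric}(\eta)\le4\log\det\Big(I+\frac{I-\Sigma(\eta)}4\Big).$$

**Proposition 9 (Transfer of dissipation).** *Let Assumptions 1 and 2 hold, and suppose (4) holds with $K\le1/\tau$. For either process, started from a law as in Thm. 6, and for all $s<t$,*
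$$\int_s^t\Delta(\rho_v)\,dv\le C(\sqrt\tau+\gamma\tau)H(s)+C\int_s^t\big(H_\xi+m\mathcal A+LD^2\rho_v(B)\big)\,dv.$$

### 4.3 Decay of relative entropy

Define the relaxation time
$$\mathcal T=\frac1\lambda\Big(\gamma+\frac{\lambda+K}{\gamma}+\frac{m(\lambda+K)}{\Lambda}\Big).$$
The last term is absent for (1). For $\varepsilon\in(0,1/2)$ and $\lambda\le L$, put $W_\varepsilon=W_0+\log\frac{L}{\lambda\varepsilon}$.

**Theorem 10 (Entropy decay).** *Under Assumptions 1–3, the following hold for both processes and every $\gamma>0$.*

*(i) Under (R), every initial law satisfies $H(t)\le e^{1-ct/\mathcal T}H(0)$.*

*(ii) Under (Q), suppose $\lambda\le L$ and $\nu_0$ is $W$-warm with $W\ge W_\varepsilon$. Set $K=\min\{L,C_0\sqrt{MW}\}$, where $C_0$ is a suitable absolute constant. Then*
$$H(t)\le e^{1-ct/\mathcal T}H(0)+\varepsilon/2.$$

*For $W$-warm starts, Assumption 3 may be replaced by a spectral gap of at least $(W+2)\lambda$.*

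If $\mathrm{Ric}+\nabla^2U\succeq\lambda>0$, Assumption 3 holds by Bakry and Émery (1985). Part (i) then gives (1) the rate $c\sqrt\lambda$ at $\gamma=\sqrt\lambda$, with no dependence on $m$, $D$ or $L$.

## 5 Complexity of the sampling algorithm

### 5.1 Exactness and cost of simulation

**Theorem 11 (Exactness).** *Under Assumptions 1 and 2, Algorithm 1 simulates the splitting process exactly, and its iterates stay in $\mathsf G\times\mathfrak g$. Each iteration needs one new gradient and one group exponential. The duration $S$ can be drawn exactly with $O(1)$ expected scalar operations.*

**Lemma 12 (Number of iterations).** *If $d\nu_0/d\nu_*$ is bounded and $H(0)\le W$, the expected number of iterations is at most*
$$C\big(T(\Lambda+\gamma+\sqrt{LW})+W\big).$$

### 5.2 Global sampling error

**Theorem 13 (Gradient complexity).** *Let Assumptions 1–3 hold with $\lambda\le L$, and let $\varepsilon\in(0,1/2)$. Suppose $\mathrm{Law}(g_0)\otimes\mathcal N$ is $W$-warm with $W\ge W_\varepsilon$. Let $K\le L$ be the constant in (R), or let $K=\min\{L,C_0\sqrt{MW}\}$ under (Q). Choose*
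$$\gamma=\sqrt{\lambda+K},\qquad\Lambda=\sqrt{LW},\qquad T=C\mathcal T\log(W/\varepsilon).$$
*Then the output of Algorithm 1 satisfies $\mathrm{KL}(\mathrm{Law}(g)\|\mu)\le\varepsilon$. The expected number of gradient evaluations is at most*
$$C\,\frac{\sqrt{LW(\lambda+K)}+m(\lambda+K)}{\lambda}\,\log\frac W\varepsilon+CW.$$
*Assumption 3 may be replaced by a spectral gap of at least $(W+2)\lambda$.*

Lemma 4(b) supplies $W=\tilde O(m)$ from any point with $U=\tilde O(m)$. This proves Thm. 2.

### 5.3 Smooth potentials at low temperature

Annealing removes the need for a good starting point.

**Corollary 14.** *Fix $\mathsf G$ as in Assumption 1 and any $V\in C^\infty(\mathsf G)$. Let $\beta\ge1$ and $\varepsilon\in(0,1/2)$. Suppose that $e^{-\beta'V}dg$ has spectral gap at least $\lambda_P\in(0,1]$ for every $\beta'\in[0,\beta]$.*

*Then $O(\log2\beta)$ successive runs of Algorithm 1, starting from Haar measure, sample $e^{-\beta V}dg$ within total variation $\varepsilon$. The expected number of gradient evaluations is at most*
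$$C(\mathsf G,V)\,\frac{\beta^{3/4}}{\lambda_P}\,\log^3\frac{2\beta}{\lambda_P\varepsilon}.$$

When all sublevel sets of $V$ are connected, the gap is at least inverse polynomial in $\beta$ (Holley, Kusuoka and Stroock, 1989). The saving over $\beta/\lambda_P$ is then polynomial. When the gap is exponentially small, the logarithm cancels the saving, so the result does not remove metastability.

## 6 Demonstration of sharpness

The times $\sqrt K/\lambda$ and $M^{1/4}/\lambda$ in Thm. 10 cannot be improved in general, apart from logarithms.

**Proposition 15.** *For all large $n$, there is a potential on the circle satisfying Assumption 3 with $\lambda=c$, condition (R) with $K=Cn^2\log n$, and condition (Q) with $M=Cn^4\log n$, with the following property. From some $\nu_0\le2\nu_*$, every Markov process with $\dot g=g\xi$ that preserves $\nu_*$ stays at total variation distance at least $1/4$ from $\nu_*$ until time $cn$.*

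Theorem 10(i) also fails on general positively curved manifolds, where curvature can vary along a geodesic.

**Proposition 16.** *There are smooth positively curved metrics on $S^2$, potentials with $\mathrm{Ric}+\nabla^2U\succeq1/6$, and initial laws of finite entropy, indexed by $\delta\in(0,1)$, such that Riemannian kinetic Langevin dynamics satisfies*
$$\liminf_{\delta\to0}H(t)/H(0)\ge1/2\quad\text{for every fixed }\gamma,t>0.$$

These statements concern the dynamics. We prove no lower bound on gradient queries. We also do not claim that the dimension dependence is optimal: when $K$ is comparable to $L$, Thm. 2 gives only $\tilde O(\kappa m)$.

## Appendix A. More discussion on related works

**Kinetic dynamics on manifolds.** Eberle and Lörler (2024) and Ye, Wang and Zhang (2026) prove $L^2$ rates of the same form as Thm. 10(i), under a Poincaré inequality, on general manifolds. From a $W$-warm start, an $L^2$ estimate needs order $W$ relaxation times. An entropy estimate needs order $\log W$, which saves nearly a factor of the dimension from a cold start. Villani (2026) proves exponential entropy convergence on compact manifolds for the potential-free equation, for initial data with sufficiently many moments.

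**Entropy methods.** Lu (2026) is the closest analytic predecessor. We take from that paper the second variation of a transport cost, its combination with the Jacobian equation, and the use of momentum entropy to control the conditional covariance. Li and Lu (2026) extend the method to semiconvex potentials with a compatible Talagrand inequality. Lu and Luo (2026b) obtain Rényi bounds under a Hessian lower bound, at rates that depend on the initial divergence. The proximal step is that of Jordan, Kinderlehrer and Otto (1998). Our additions are its use as a moving transport target, Lemma 8, and the treatment of the variable force multiplier $b$.

**Exact jump samplers.** The identity $r(w)-r(-w)=w$ is familiar from the bouncy particle sampler (Bouchard-Côté et al., 2018). Monmarché, Rousset and Zitt (2023) construct exact velocity-jump processes that interpolate between that sampler and Hamiltonian motion. Chevallier (2026) alternates position and velocity updates at random times and recovers the target by reweighting.

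Monmarché and Wang (2026) show that exponential entropy decay fails for the bouncy particle and zigzag samplers. Theorem 10(i) shows that it holds for our process. Lu and Luo (2026a) obtain $\tilde O(m\sqrt\kappa)$ queries for the Euclidean bouncy particle sampler from a cold start, using the kind of windowed thinning that appears in Algorithm 1. Better dimension dependence is known for Euclidean log-concave targets in other regimes (Chen et al., 2026; OpenAI, 2026).

**Higher smoothness.** Lemma 3 is a two-point form of an inequality for nonnegative functions used by Fefferman and Phong (1978). In optimization, Carmon et al. (2017) use higher derivatives to obtain acceleration without convexity.

## Appendix B. Proofs for Sec. 2

### Proof of Lemma 3

Under (R), apply Taylor's formula along $ge^{t\eta}$. The Ricci curvature in the direction of this geodesic is constant, which gives (4).

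Under (Q), smoothness gives (4) for $g\in B$. For $g\notin B$ and $\eta\ne0$, put $d=|\eta|$ and $h(t)=U(ge^{t\eta/d})\ge0$. Let $l$ be the affine function agreeing with $h$ at $0$ and $d$, and write
$$h(t)=l(t)+t(t-d)q(t).$$
Then $q$ is the divided difference $h[0,d,t]$. Hence $|q''|=2|h[0,d,t,t,t]|\le M/12$. Also,
$$h(d)=h(0)+d\,h'(0)+d^2q(0).$$

Take $x>0$ and set $s=x(x+d)$. At $t=-x$ and $t=d+x$, nonnegativity of $h$ gives $q(t)\ge-l(t)/s$. Linear interpolation between these points gives
$$q(0)\ge-\frac{h(0)}s-\frac{Ms}{24}.$$
Every $s>0$ occurs, so $q(0)\ge-\sqrt{Mh(0)/6}\ge-\frac12\sqrt{ME}$. Since $\mathrm{Ric}\ge0$, (4) follows. ∎

### Proof of Lemma 4

(a) Let $Z=\int e^{-U}dg\le1$. On the ball of radius $D(1+LD^2)^{-1/2}$ around a minimizer, $U\le1/2$. By Bishop–Gromov comparison, that ball has Haar measure at least $(1+LD^2)^{-m/2}$. Thus $1/Z\le e^{W_0}$, and
$$\mu(U>u)\le e^{W_0-u},\qquad\int e^{U/2}d\mu\le e^{W_0}. \tag{8}$$

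The first bound gives the tail estimate. The entropy inequality $\mathbb E\chi\le\mathrm{KL}(\nu\|\nu_*)+\log\int e^\chi d\nu_*$, applied to $\chi=U/2$ and $\chi=|\xi|^2/4$, gives two of the moment bounds. The third follows from $|\nabla U|^2\le2LU$.

(b) For $|\zeta|\le r_0$, all $\theta_i\le\pi/2$, so $J(\zeta)\ge2^{-m}$. The volume of $\mathsf G$ is at most that of a Euclidean ball of radius $D$. Therefore $xe^\zeta$ has Haar density at most $(2D/r_0)^m$. On its support,
$$U\le U(x)+\sqrt{2U(x)}+\tfrac12\le2U(x)+1.$$
Together with $Z\le1$, this proves the claim. ∎

## Appendix C. Proofs for Sec. 3

### Proof of Lemma 5

Let $v(t)=(R,\,w-t|F|^2)\in\mathbb R^2$, so $|v(0)|=\omega$. By (5), the hazard rate of $S$ lies between $|v(t)|/2$ and $3|v(t)|/2$.

Since $v$ is affine,
$$v(0)=\frac1s\int_0^s\Big(4-\frac{6t}s\Big)v(t)\,dt.$$
Hence $\int_0^s|v|\ge s\omega/4$. This gives the tail bound, and then $\mathbb ES\le8/\omega$ and $a\le12$.

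Conversely, $|v(t)|\le\omega+t\omega^2$, so $\mathbb P(S>1/\omega)\ge e^{-9/4}$. Thus $a\ge e^{-9/4}/2>1/20$. Continuity follows by dominated convergence. ∎

### Proof of Theorem 6

**Nonexplosion.** Lemma 5 bounds both $r(w)\mathbb ES$ and $r(w)\mathbb ES^2$ uniformly. The generator applied to $1+|\xi|^2$ is therefore at most a constant multiple of that function. The rates are locally bounded, so the process is nonexplosive.

**Reversing a kick.** Fix $g$, and let $n$ be the Gaussian density. Put $\xi'=\xi-sF$ and $w'=w-s|F|^2$. Let $S^*$ be the kick duration from the state $(g,-\xi')$. We have
$$\frac{n(\xi')}{n(\xi)}=\exp\int_0^s(w-t|F|^2)\,dt.$$
Together with (5), this gives $n(\xi)\mathbb P(S>s)=n(\xi')\mathbb P(S^*>s)$. The hazard rate of $S^*$ at $s$ is $r(w)$. Hence
$$\mathsf P_g:=n(\xi)\,r(w)\,\mathbb P(S>s)\,d\xi\,ds=n(\xi')\,d\xi'\;\mathbb P(S^*\in ds). \tag{9}$$
This is a probability measure. Its $\xi$-marginal is $a\mathcal N$ and its $\xi'$-marginal is $\mathcal N$.

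The hazard rate of $S$ at $s$ is $r(-w')$. The flux of kicks under $\nu_*$ is therefore
$$\mathsf Q=\mu(dg)\,r(-w')\,\mathsf P_g.$$
Its marginals on the states $z=(g,\xi)$ and $z'=(g,\xi')$ are $r(w)\nu_*$ and $r(-w')\nu_*$.

**Invariance.** Flights preserve $dg\,d\xi$. Along a flight, the logarithm of the density of $\nu_*$ changes at rate $-w$. By (5) and (9), the forward equation for $f=d\nu_t/d\nu_*$ is
$$(\partial_t+\partial_\xi)f=r(-w)\big(\mathbb Ef(g,\xi+S^*F)-f\big)+\gamma(\bar f-f),\qquad\bar f=\int f\,d\mathcal N. \tag{10}$$
Here $S^*$ is the duration from $(g,-\xi)$.

We read (10) in integrated form along flights. Expanding in the number of jumps shows that the density of the process is its minimal nonnegative solution. The constant $1$ is a solution, so the minimal solution starting from $1$ is at most $1$. Conservation of mass forces equality. Thus $\nu_*$ is invariant, and constant upper and lower bounds on $f$ persist.

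**Dissipation.** Under these bounds, the right side of (10) is $O(1+|\xi|)$. We may therefore apply the chain rule along flights and integrate. Put $\Psi(x,y)=x\log(x/y)-x+y$. Flights and kicks contribute to $H'$ the quantity
$$-\int w\,(f\log f-f)\,d\nu_*+\int\big(f(z)-f(z')\big)\log f(z')\,d\mathsf Q.$$
Use $w=r(w)-r(-w)$ and the two marginals of $\mathsf Q$. The quantity then equals $-\mathcal J$, where
$$\mathcal J:=\int\Psi\big(f(z),f(z')\big)\,d\mathsf Q.$$
Refreshment contributes $\gamma\int(\bar f-f)\log(f/\bar f)\,d\nu_*\le-\gamma H_\xi$. This proves (6).

**First bound in (7).** The function $\Psi$ is jointly convex and homogeneous of degree one. It also satisfies
$$\Psi(x,y)\ge\frac{(x-y)^2}{2\max\{x,y\}}. \tag{11}$$
By (9), $\int f(z)\,d\mathsf P_g=\bar fb$ and $\int f(z')\,d\mathsf P_g=\bar f$. Since $r\ge\Lambda/2$ and $b\le12$, Jensen's inequality gives
$$\mathcal J\ge\frac\Lambda2\,\mathbb E\Psi(b,1)\ge\frac\Lambda{48}\mathcal A.$$

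**Second bound in (7).** Restrict $\mathsf Q$ to kicks that start at $w<0$. Let $X$ and $Y$ be the integrals of $f(z)$ and $f(z')$ over this set. Then
$$X=\mathbb E[r(w);\,w<0],\qquad Y=\mathbb E\big[r(-w)\,\mathbb P(S^*|F|^2<|w|);\,w<0\big].$$

We have $r(-w)\mathbb P(S^*|F|^2\ge|w|)\le12R$. For $|w|\le R$, this follows from (5). For $|w|>R$, it follows from Markov's inequality and $a(g,-\xi)\le12$. Thus $Y-X\ge\mathbb Ew_--12\,\mathbb ER$.

Also $X+Y\le2\mathbb E\omega$ and $\mathcal J\ge\Psi(X,Y)$. By (11),
$$\mathbb Ew_-\le12\,\mathbb ER+2\sqrt{\mathcal J\,\mathbb E\omega}\le12\,\mathbb ER+\tfrac14\mathbb E\omega+4\mathcal J.$$
Insert this into the expectation of $\omega\le R+w+2w_-$ and rearrange. ∎

## Appendix D. Proofs for Sec. 4

### D.1 Facts from optimal transport

We use McCann (2001) and Cordero-Erausquin et al. (2001, Prop. 4.1 and Thm. 4.2) in the following form. Let $\varphi(g)=\min_y\{\chi(y)+d^2(g,y)/2\}$, with $\chi$ continuous.

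- **(T1)** The function $\varphi$ is Lipschitz and semiconcave. Wherever it is differentiable, the minimizer is unique and equals $y=ge^\eta$, where $\eta=-\nabla\varphi$ and $|\eta|=d(g,y)$.
- **(T2)** Suppose this map pushes a density $\rho$ to a density $\sigma$. Then, $\rho$-almost everywhere, $y$ is outside the cut locus of $g$, the Alexandrov Hessian $\nabla^2\varphi$ exists, and
$$\Gamma:=\Sigma(\eta)-\nabla^2\varphi\succ0,\qquad\rho(g)=\sigma(y)\,J(\eta)\det\Gamma.$$

The distributional Hessian of a semiconcave function is a measure. Its absolutely continuous part is the Alexandrov Hessian, and its singular part is negative semidefinite.

### D.2 Proofs of Lemmas 7 and 8

**Lemma 7(a).** We follow the usual dual construction of optimal maps. Put $\mathcal Q\psi(g)=\min_y\{\psi(y)+d^2(g,y)/(2\tau)\}$, and maximize
$$\int\mathcal Q\psi\,d\rho-\log\int e^\psi d\mu$$
over continuous $\psi$.

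Replacing $\psi(y)$ by $\max_g\{\mathcal Q\psi(g)-d^2(g,y)/(2\tau)\}$ does not increase $\psi$ and leaves $\mathcal Q\psi$ unchanged. The new function is $D/\tau$-Lipschitz. The objective is invariant under adding constants. By Arzelà–Ascoli, there is therefore a maximizer with $\int e^\psi d\mu=1$.

By (T1) and dominated convergence, the first variation in a continuous direction $\chi$ gives
$$\int\chi(ge^\eta)\,d\rho=\int\chi\,e^\psi d\mu.$$
So the map pushes $\rho$ to $\sigma$. For any $\sigma'$, the entropy inequality gives
$$\mathrm{KL}(\sigma'\|\mu)+\frac{W_2^2(\rho,\sigma')}{2\tau}\ge\int\psi\,d\sigma'+\frac{W_2^2(\rho,\sigma')}{2\tau}\ge\int\mathcal Q\psi\,d\rho.$$
Equality holds for $\sigma'=\sigma$, with the coupling $(g,ge^\eta)$. ∎

**Lemma 7(b).** Let $\rho^s$ be the overdamped Langevin flow from $\rho$, and put $k(s)=\mathrm{KL}(\rho^s\|\mu)$. Then $k'=-I(\rho^s)$ and $W_2(\rho,\rho^\tau)\le\int_0^\tau\sqrt{I(\rho^s)}\,ds$ (Otto and Villani, 2000). Hence $W_2^2(\rho,\rho^\tau)\le\tau(k(0)-k(\tau))$. Taking $\sigma=\rho^\tau$ gives
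$$\Delta(\rho)\ge\frac{k(0)-k(\tau)}2\ge\frac{1-e^{-2\lambda\tau}}2\,k(0)\ge\frac{\lambda\tau}3\,k(0).$$

For the last assertion, note that the flow preserves $f=d\rho^s/d\mu\le e^W$. Let $\lambda_P$ be the spectral gap. The elementary inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ gives
$$k(s)\le2(W+2)\,\mathrm{Var}_\mu(\sqrt f)\le\frac{W+2}{2\lambda_P}\,I(\rho^s).$$
This replaces Assumption 3 along the flow. ∎

**Lemma 8.** For $0\le\theta<\pi$, the power series give
$$\log\frac{\sin\theta}\theta\le-\frac{\theta^2}6,\qquad1-\theta\cot\theta\ge\frac{\theta^2}3+\frac{\theta^4}{45}.$$
With $x=\theta^2/12<1$, it follows that
$$1+\frac{1-\theta\cot\theta}4\ge1+x+\frac45x^2\ge e^x.$$
Four times the logarithm of the left side is thus at least $\theta^2/3$. This in turn is at least $\log(\sin\theta/\theta)+\theta^2/2$. Sum over the $\theta_i$. ∎

### D.3 Two elementary inequalities

In both inequalities, $b$ takes values in $[1/20,12]$.

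**A matrix inequality.** For positive definite $m\times m$ matrices $\Theta,\Gamma$,
$$b\log\det\Gamma+\mathrm{tr}\,\Theta(I-\Gamma)\le C\big(\mathrm{tr}\,\Theta-m-\log\det\Theta+m(b-1)^2\big). \tag{12}$$

To prove it, apply $\log\det A\le\mathrm{tr}A-m$ to $A=\Theta^{1/2}\Gamma\Theta^{1/2}/b$. The left side of (12) is then at most the sum, over the eigenvalues $v$ of $\Theta$, of
$$v-b-b\log(v/b)=(v-1-\log v)+(b\log b-b+1)-(b-1)\log v.$$
The middle term is at most $(b-1)^2$. For $v\in[1/2,2]$, bound the last term by Young's inequality and $(\log v)^2\le C(v-1-\log v)$. For other $v$, use $|\log v|\le C(v-1-\log v)$.

**An averaging inequality.** If $\ell$ is a bounded random variable with $\mathbb Ee^\ell\le1$, then
$$\mathbb E[b\ell]\le\tfrac1{20}\mathbb E\ell+2\,\mathbb E(b-1)^2. \tag{13}$$

To prove it, put $x=2(e^{\ell/2}-1)\ge\ell$. The hypothesis says that $\mathbb Ex\le-\mathbb Ex^2/4$. Pointwise,
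$$b\ell=x+(b-1)x-b(x-\ell)\le x+\frac{x^2}8+2(b-1)^2-\frac{x-\ell}{20}.$$
Finally, $\mathbb E(x+x^2/8)\le\mathbb Ex/2\le\mathbb Ex/20$.

### D.4 Proof of Proposition 9

For smooth $\chi$ on $\mathsf G$, both processes satisfy
$$\frac d{dt}\mathbb E\chi(g)=\mathbb E\,\partial_\xi\chi,\qquad\frac d{dt}\mathbb E[\xi\chi]=\mathbb E\big[\xi\,\partial_\xi\chi-(a\nabla U+\gamma\xi)\chi\big]. \tag{14}$$
The laws are weakly continuous and bounded by a fixed multiple of $\nu_*$. The right sides are therefore continuous in time.

**Step 1: Smoothing.** Let $k$ be an independent group element distributed according to the heat kernel at a small time, and put $\tilde g_t=kg_t$. Left translation commutes with $\partial_\xi$. So (14) holds with $\chi$ evaluated at $\tilde g$ and the force still evaluated at $(g,\xi)$.

Until Step 5, let $\rho$ be the density of $\tilde g$, and write
$$u=\mathbb E[\xi\mid\tilde g],\qquad\Theta=\mathrm{Cov}(\xi\mid\tilde g)\succ0,\qquad b=\mathbb E[a\mid\tilde g].$$
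These fields are smooth in position, with spatial derivatives jointly continuous in time and position. The density $\rho$ is positive, and $\rho,u$ are $C^1$ in time. By convexity, smoothing does not increase $H_\xi$ or $\mathcal A$.

Define the acceleration $\alpha=\partial_tu+\partial_uu$. Equations (14) become
$$\partial_t\rho+\mathrm{div}(\rho u)=0,\qquad\rho\alpha=-\mathrm{div}(\rho\Theta)-\rho\,(b\nabla U+\delta F+\gamma u). \tag{15}$$
Divergences are taken in a left-invariant orthonormal frame, and
$$\delta F=\mathbb E\big[a\,(\nabla U(g)-\nabla U(\tilde g))\mid\tilde g\big].$$
As the smoothing time tends to zero, $\mathbb E|\delta F|\to0$ uniformly in $t$.

**Step 2: Second variation.** Fix $t$, and take $\psi,\varphi,\eta,\sigma$ from Lemma 7 for $\rho_t$. The flow of the vector field $g\mapsto gu(g)$ carries $\rho_t$ to $\rho_{t+h}$. Uniformly in $g$, it sends $g$ to
$$g\exp\big(hu+h^2\alpha/2+o(h^2)\big).$$
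There is no commutator at this order, because $[u,u]=0$.

Couple this point with $ge^\eta\sim\sigma$, and use that $\exp$ is 1-Lipschitz. Writing $\Phi(t)=\Phi(\rho_t)$, we obtain
$$\tau\Phi(t+h)\le\tau\Phi(t)-h\,\mathbb E\langle u,\eta\rangle+\frac{h^2}2\mathbb E\big(|u|^2-\langle\alpha,\eta\rangle\big)+o(h^2).$$

The function $\Phi$ is continuous. Since $|\eta|\le D$, its upper second symmetric derivative is locally bounded above. Hence $\Phi$ is locally semiconcave. At almost every time, $\tau\Phi'=-\mathbb E\langle u,\eta\rangle$, and by (15),
$$\tau(\Phi''+\gamma\Phi')\le\mathbb E\big[|u|^2+\mathrm{tr}(\Theta\nabla^2\varphi)+b\langle\nabla U,\eta\rangle\big]+D\,\mathbb E|\delta F|. \tag{16}$$
Here we integrated $\mathrm{div}(\rho\Theta)$ by parts against $\eta=-\nabla\varphi$. The singular part of the Hessian was dropped, which is allowed because $\Theta\succ0$.

**Step 3: Pointwise estimate.** Put $\ell=\varphi/\tau-\log(d\rho/d\mu)$ and $y=ge^\eta$. The Jacobian equation in (T2) reads
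$$U(y)-U(g)+\frac{|\eta|^2}{2\tau}=\ell+\log J(\eta)+\log\det\Gamma.$$
Set $\Gamma'=I+(I-\Sigma(\eta))/4$. Combining this identity with (4), $K\le1/\tau$ and Lemma 8 gives
$$\langle\nabla U,\eta\rangle\le\ell+\log\det\Gamma+4\log\det\Gamma'+\tfrac12LD^2\mathbf 1_B.$$

On the other hand,
$$\nabla^2\varphi=\Sigma(\eta)-\Gamma=(I-\Gamma)+4(I-\Gamma').$$
Apply (12) to both $\Gamma$ and $\Gamma'$. The integrand in (16) is then at most
$$b\ell+C\Big(|u|^2+\mathrm{tr}\,\Theta-m-\log\det\Theta+m(b-1)^2+LD^2\mathbf 1_B\Big).$$
A Gaussian maximizes entropy for a given mean and covariance, so
$$|u|^2+\mathrm{tr}\,\Theta-m-\log\det\Theta\le2\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid\tilde g)\,\|\,\mathcal N\big).$$

**Step 4: Averaging.** Lemma 7 gives $\mathbb E\ell=-\Delta(\rho_t)$. Since $\varphi\le\tau\psi$, it also gives $\mathbb Ee^\ell\le\int e^\psi d\mu=1$. By (13),
$$\tau(\Phi''+\gamma\Phi')\le-\frac{\Delta(\rho_t)}{20}+C\big(H_\xi+m\mathcal A+LD^2\rho_t(B)\big)+D\,\mathbb E|\delta F|. \tag{17}$$

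**Step 5: Integration.** By semiconcavity, (17) holds in the sense of distributions. Since $\mathbb E|\eta|^2\le2\tau\Phi$,
$$\tau|\Phi'|\le\sqrt\tau\,\big(\tfrac12\mathbb E|u|^2+\Phi\big).$$
The bracket is continuous in time and is at most $H_\xi+\mathrm{KL}(\rho_t\|\mu)$.

Integrate (17) over $[s,t]$, and then remove the smoothing. The position densities converge in $L^1$ and stay uniformly bounded. The functional $\Phi$ is $D/\tau$-Lipschitz in $W_2$. Thus $\mathrm{KL}(\rho\|\mu)$, $\Delta(\rho)$ and $\rho(B)$ converge boundedly.

In the limit, the boundary terms are at most $(\sqrt\tau+\gamma\tau)H(s)+\sqrt\tau H(t)$. Since $H(t)\le H(s)$, the proposition follows. ∎

### D.5 Proof of Theorem 10

First suppose that $f_0=d\nu_0/d\nu_*$ is bounded above and away from zero. Take $\tau=1/(\lambda+K)$. Lemma 7(b) gives
$$H\le\frac{3\Delta+H_\xi}{\lambda\tau}.$$
By (6) and (7), $\int_s^tH_\xi\le H(s)/\gamma$ and $\int_s^t\mathcal A\le48H(s)/\Lambda$. Also $2\sqrt\tau\le\gamma\tau+1/\gamma$. Proposition 9 therefore gives
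$$(t-s)H(t)\le\int_s^tH\le C\mathcal TH(s)+(t-s)\delta,\qquad\delta:=\frac{CLD^2}{\lambda\tau}\sup_v\rho_v(B).$$
For $t-s=eC\mathcal T$, this reads $H(t)\le H(s)/e+\delta$. Iteration and monotonicity yield
$$H(t)\le e^{1-ct/\mathcal T}H(0)+2\delta.$$

In case (i), $B=\emptyset$ and $\delta=0$.

In case (ii), if $K=L$, then (R) holds and (i) applies. Otherwise, use Lemma 3 with $E=C_0^2W$. Warmness persists by invariance, so Lemma 4 gives $\rho_v(B)\le e^{-(C_0^2-2)W}$. Moreover, $1/(\lambda\tau)\le2L/\lambda$ and $L^2D^2/\lambda\le\varepsilon e^W$. Hence $\delta\le C\varepsilon e^{-(C_0^2-3)W}\le\varepsilon/4$ for large $C_0$.

For a general $f_0$ of finite entropy, apply the result to the normalization of $\min\{f_0,n\}+1/n$. For a $W$-warm start, use $(1-1/n)f_0+1/n$ instead, which is still $W$-warm. In both cases, the initial entropies converge, and the laws at time $t$ converge in total variation. Lower semicontinuity of KL completes the proof. ∎

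## Appendix E. Proofs for Sec. 5

### Proof of Theorem 11

During a flight, $w$ is $L|\xi|^2$-Lipschitz in time and $|F|$ is $L|\xi|$-Lipschitz. The kick rate is therefore Lipschitz with constant
$$\tfrac32L|\xi|^2+L|\xi|\le\varrho^2.$$
It changes by at most $\varrho$ in a window of length $1/\varrho$. So $\bar r$ dominates the total jump rate throughout the window, and Algorithm 1 is exact Poisson thinning. Its updates are group multiplications and operations within $\mathfrak g$.

To draw $S$, thin a Poisson process of intensity $\frac32(\omega+t\omega^2)$, whose arrival times solve quadratic equations. By the proof of Lemma 5, this intensity dominates the hazard rate. The expected number of proposals is $\frac32\mathbb E(\omega S+\omega^2S^2/2)\le C$. ∎

### Proof of Lemma 12

Replace $\nu_0$ by $(\nu_0+\nu_*)/2$. This keeps $H(0)\le W$, and the original expected cost is at most twice the new one. Theorem 6 now applies.

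At most $1+\int_0^T\varrho\,dt$ iterations end without the exponential clock ringing. The clock rings with intensity $\bar r\le\frac32\omega+2\varrho+\gamma$. The expected count is thus at most
$$1+\int_0^T\mathbb E\big(\tfrac32\omega+3\varrho+\gamma\big)\,dt.$$

Since $H(t)\le W$, Lemma 4 gives $\mathbb E\varrho\le C\sqrt{LW}$ and $\mathbb ER\le\Lambda+C\sqrt{LW}$. Moreover,
$$\int_0^T\mathbb Ew\,dt=\mathbb EU(g_T)-\mathbb EU(g_0)\le4W,\qquad\int_0^T\mathcal J\,dt\le W.$$
Integrating the second bound in (7) finishes the proof. ∎

### Proof of Theorem 13

We have $H(0)\le W$, so Thm. 10 gives $\mathrm{KL}(\rho_T\|\mu)\le H(T)\le\varepsilon$. Since $\gamma\le\sqrt2\Lambda$, Lemma 12 bounds the cost by $C(\Lambda T+W)$. Finally,
$$\Lambda\mathcal T=\frac{2\sqrt{LW(\lambda+K)}+m(\lambda+K)}{\lambda}.\qquad∎$$

### Proof of Corollary 14

In this proof, constants may depend on $\mathsf G$ and $V$. Normalize $\min V=0$. Take $\beta_j=2^{j-n}\beta$ for $0\le j\le n$, with $n$ chosen so that $\beta_0\in(1/2,1]$. Let $\mu_j\propto e^{-\beta_jV}dg$. Stage $j$ satisfies Assumption 2 and (Q) with $L=M=C\beta_j\ge1$. Put
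$$\iota=\log\frac{2\beta}{\lambda_P\varepsilon},\qquad\varepsilon'=\frac{\varepsilon}{2\beta(n+1)},\qquad W=C\iota,\qquad\lambda=\frac{\lambda_P}{W+2}.$$
At stage $j$, run Algorithm 1 from the previous output with a fresh momentum. Use the parameters of Thm. 13 under (Q), with KL accuracy $\varepsilon'^2$. The required lower bound on $W$ holds if its constant is large enough.

**Accuracy.** Haar measure is $W$-warm for $\mu_0$. For $j\ge1$, condition $\mu_{j-1}$ on $\{\beta_{j-1}V\le W-1\}$. By (8), this changes it by at most $\varepsilon'$ in total variation. Since $d\mu_{j-1}/d\mu_j\le e^{\beta_{j-1}V}$, the conditioned law is $W$-warm for $\mu_j$.

Theorem 13 and Pinsker's inequality show that each stage adds at most $2\varepsilon'$ to the total variation error. The final error is at most $\varepsilon/\beta$.

**Cost.** By induction, the actual input to stage $j$ has density $f\le e^{\beta_j\max V}$ with respect to $\mu_j$. It is also within total variation $\varepsilon/\beta$ of a $W$-warm law, so it gives mass at most $2\varepsilon/\beta$ to $\{f>2e^W\}$. Its relative entropy is therefore at most $W+1+\max V\le2W$.

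Apply Lemma 12 with $2W$. Since $\lambda+K\le C\sqrt{\beta_j\iota}$, stage $j$ costs at most $C\beta_j^{3/4}\iota^{11/4}/\lambda_P$. Summing the geometric series proves the claim. ∎

## Appendix F. Proofs for Sec. 6

### Proof of Proposition 15

Let $\chi$ be smooth and even, with $0\le\chi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. On $\mathbb R/2\pi\mathbb Z$, place two thin barriers by setting
$$U(\theta)=(\log n)\big[\chi(n\theta)+\chi(n(\theta-\pi))\big].$$
The derivative bounds are immediate.

Since $\int e^Ud\theta\le C$, Cauchy–Schwarz gives $\mathrm{osc}(h)^2\le C\int h'^2d\mu$ for smooth $h$. Rothaus's inequality states that $\mathrm{Ent}_\mu(h^2)\le\mathrm{Ent}_\mu((h-\mu h)^2)+2\mathrm{Var}_\mu h$. Its right side is at most $3\,\mathrm{osc}(h)^2$. This proves Assumption 3 with an absolute constant.

Let $\nu_0$ be $\nu_*$ conditioned on $\theta\in(0,\pi)$. The two intervals of length $1/n$ centered at $0$ and $\pi$ have total $\mu$-mass at most $C/n^2$. Choose a smooth odd $h$ that equals $\mathrm{sign}(\sin\theta)$ outside them, with $|h|\le1$ and $|h'|\le Cn$.

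Since $\nu_t\le2\nu_*$,
$$\big|\mathbb Eh(g_t)-\mathbb Eh(g_0)\big|\le2t\int|h'|\,|\xi|\,d\nu_*\le\frac{Ct}n.$$
Thus $\mathbb Eh(g_t)\ge1/2$ for $t\le cn$, whereas $\int h\,d\mu=0$. ∎

### Proof of Proposition 16

For $x\in[-1,1]$, put $s=1+\delta-x^2$ and $p=\sqrt s-\sqrt\delta$. Consider
$$\frac{dx^2}{p}+p\,d\theta^2,\qquad\theta\in\mathbb R/4\pi\sqrt\delta\,\mathbb Z,\qquad U=\frac1{16}\log s.$$
Here we do not normalize $\min U$. Since $p(\pm1)=0$ and $|p'(\pm1)|=\delta^{-1/2}$, the metric and potential are smooth on $S^2$. The curvature is $-p''/2=(1+\delta)/(2s^{3/2})>0$.

The eigenvalues of $\nabla^2U$ are $p'U'/2\ge0$ and $pU''+p'U'/2$. We have $pU''\ge-(1+\delta)/(4s^{3/2})$. Hence
$$\mathrm{Ric}+\nabla^2U\succeq\frac{1+\delta}{4s^{3/2}}\ge\frac16.$$

The area element is $dx\,d\theta$, so the $x$-marginal of $\mu$ is proportional to $s^{-1/16}dx$. In particular, $\int e^{-8U}d\mu\le C$ uniformly in $\delta$.

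Start from $\nu_*$ conditioned on $\{s\le2\delta\}$. Then $H(0)\le\log(1/\delta)+C$. By Itô's formula, the mean energy $\mathbb E(U+|\xi|^2/2)$ increases at rate at most $2\gamma$. Therefore
$$\mathbb EU(g_t)\le\tfrac1{16}\log(2\delta)+1+2\gamma t.$$
The entropy inequality gives
$$H(t)\ge-8\,\mathbb EU(g_t)-\log\int e^{-8U}d\mu\ge\tfrac12\log(1/\delta)-C-16\gamma t.$$
Divide by $H(0)$ and let $\delta\to0$. ∎
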